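# Optimal Sampling and Coding for Energy Harvesting Sensors Without Feedback: Zero-Order-Hold Tracking of an Isotropic Wiener Process in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider energy harvesting sensors with infinite batteries that observe an isotropic $d$-dimensional Wiener process and report it to a destination without any feedback. Packets are erased independently, and are otherwise delivered instantly. The sensors choose when to transmit, at what power, and what each packet contains. The destination may decode in any way, but it holds its estimate between deliveries. For $d\ge2$ we determine the minimum long-term average mean square error (MSE) exactly. For one sensor with unit harvesting rate, unit energy per update and success probability $p$, it equals

$$\sqrt{\frac{a^2}{4}+\frac{a(1-p)}{p^2}},\qquad a=\frac{d}{d+2}.$$

For several sensors with different channels, the reciprocals of their individual optimal errors add. The optimum is attained by a threshold policy whose packets carry a point that lags behind the signal. For $d=1$ and a common success probability, the formula is exact when $p\ge0.7$ and is within a factor $1.05$ of the optimum for every $p$. The converse rests on one potential function that is tight for all success probabilities at once.

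## I. Introduction

An energy harvesting (EH) sensor must decide how to spend a scarce and random supply of energy so that a remote destination stays informed. The Age of Information (AoI) [1] measures this by the time since the newest delivered update was generated. With an infinite battery, best-effort uniform (BU) updating minimizes the AoI over a perfect channel [2]. Feng and Yang [3], [4] showed, within a broad class of policies, that BU updating remains optimal when updates succeed with probability $p$ and there is no feedback. The resulting AoI is $\frac{2-p}{2p}$. Unit batteries are treated in [5], and open-loop choices among transmission modes in [6].

AoI is a proxy for estimation error. For a Wiener process the two coincide if the sampling times ignore the signal, but a sensor that watches the signal can do much better [7]. Over a lossless channel, threshold sampling is known to be optimal in the scalar case [8], in several dimensions [9], [10], with random delay [11], and under a bit rate constraint [12]. Optimal policies over lossy channels are known when the sensor receives acknowledgments [13], [14]. Rabi and Johansson [15] evaluate a particular level-crossing rule under packet loss.

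The optimality results just cited let the sensor know the destination's estimate, so the system regenerates at each delivery. In the setting of [3] the sensor never learns this estimate. Every past packet may still be the one in use, and it is not even clear that a packet should carry the current sample. To our knowledge, the joint optimum over sampling and coding has not been determined in this setting.

In this paper, we determine it for an isotropic Wiener process of dimension $d\ge2$, with any number of heterogeneous sensors and power levels. We keep the infinite batteries, independent erasures and zero delay of [3]. As in [11], the destination does not revise its estimate on the basis of silence. We first derive a lower bound for all such policies, and then construct an online policy that attains it. For $d=1$ we prove exactness only for sufficiently reliable channels, and a 5% guarantee when there is a common success probability. Letting $d\to\infty$ recovers the value in [3] and extends it to several sensors.

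Two tools are borrowed. Quartic martingales and value functions are standard in lossless sampling [8]–[11], and the comparison with a virtual policy follows the approach of [3]. The new ingredient is the dual potential of Section III.

## II. System Model and Problem Formulation

Let $W_t\in\mathbb R^d$ be a Wiener process with i.i.d. coordinates, $W_0=0$ and $\mathbb E|W_t|^2=t$. It is observed by $K$ sensors. Sensor $k$ has an infinite battery with finite initial energy. It harvests unit amounts of energy according to a Poisson process of rate $\lambda_k>0$, independent of $W$. It also has a finite set $\mathcal M_k$ of *modes* $(\varepsilon,p)$. An update in this mode costs energy $\varepsilon>0$ and is delivered instantly with probability $p\in(0,1]$. We write $q=1-p$.

Let $(\mathcal F_t)$ be a filtration for which $W$ is a Wiener process, and which includes the energy arrivals and any randomization. A policy specifies stopping times $l_1\le l_2\le\cdots$. For each $n$ it also specifies an $\mathcal F_{l_n}$-measurable sensor and mode $(\varepsilon_n,p_n)$. Energy causality requires that no sensor ever spends more than it has received. The delivery indicators $I_n$ are conditionally independent given $\mathcal F_\infty$, with $\mathbb P(I_n=1\mid\mathcal F_\infty)=p_n$. The sensors never observe them.

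The destination's estimate $\hat W_t$ starts at $0$. When update $n$ is delivered, the estimate becomes $U_n$ and stays there until the next delivery. Here $U_n$ may be any vector that is measurable with respect to $\mathcal F_{l_n}\vee\sigma(I_1,\dots,I_{n-1})$. This covers every causal encoder, together with every decoder that uses the packets received so far and their arrival times. The problem is

$$\mathrm{MSE}^*=\inf\ \limsup_{T\to\infty}\frac{R(T)}T,\qquad R(T)=\mathbb E\int_0^T|W_t-\hat W_t|^2dt .$$

Define

$$a=\frac d{d+2},\qquad D(p)=\sqrt{\frac{a^2}4+\frac{aq}{p^2}},\qquad 
D^*=\left(\sum_{k=1}^K\lambda_k\max_{(\varepsilon,p)\in\mathcal M_k}\frac1{\varepsilon D(p)}\right)^{-1}.\tag{1}$$

We also use $\rho=a/(2D(p))\in(0,1]$ and $\theta=\rho(1+q)/p$. They satisfy

$$\frac q{p^2}=\frac{a(1-\rho^2)}{4\rho^2},\qquad 1-\theta^2=(1-a)(1-\rho^2).\tag{2}$$

In particular, $\theta^2\ge a$.

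## III. A Lower Bound

The bound in this section allows centralized control of the sensors, and even advance knowledge of the energy arrivals. We start by summarizing the sensors' uncertainty with two quantities. Let $m_n$ and $v_n$ be the mean and the total variance, given $\mathcal F_\infty$, of the estimate just after update $n$. Thus $m_0=0$ and $v_0=0$.

**Lemma 1.** *The pair $(m_n,v_n)$ is $\mathcal F_{l_n}$-measurable, and*

$$v_n\ge q_nv_{n-1}+\frac{q_n}{p_n}|m_n-m_{n-1}|^2,\tag{3}$$

*with equality if $U_n$ is $\mathcal F_{l_n}$-measurable. For $l_n\le t<l_{n+1}$, the conditional MSE is $|W_t-m_n|^2+v_n$.*

**Proof:** Given $\mathcal F_\infty$, the estimate takes finitely many values. These values and their probabilities are $\mathcal F_{l_n}$-measurable. The new estimate is the old one with probability $q_n$ and is $U_n$ with probability $p_n$, and $I_n$ is conditionally independent of both. If $\bar U_n$ denotes the conditional mean of $U_n$, then $m_n=q_nm_{n-1}+p_n\bar U_n$ and

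$$v_n=q_nv_{n-1}+p_nq_n|\bar U_n-m_{n-1}|^2+p_n\operatorname{Var}(U_n\mid\mathcal F_\infty).$$

The claims follow. ∎

Next, we bound the cost-to-go using linear functions $A|e|^2+Bv$ of the bias $e=W_t-m_n$ and the variance $v$. The coefficients range over the compact convex set

$$\mathcal C=\left\{(A,B):0\le aB\le A\le\frac B{1+bB}\right\},\qquad b=\frac{1-\sqrt a}2 .$$

Write $s=A-aB$. Maximizing $B/(1+bB)-aB$ shows that $0\le s\le2-2\sqrt a<1$ on $\mathcal C$. Moreover, each such value of $s$ is attained at a point of $\mathcal C$ with $A=2$, namely one with $2/\sqrt a\le B\le2/a$.

For $w'=(A',B')\in\mathcal C$, define $\Gamma_pw'=(A,B)$ by

$$B=qB',\qquad \frac1A=\frac1{A'}+\frac p{qB'},$$

with $\Gamma_pw'=0$ if $w'=0$ or $p=1$. Outside these two cases,

$$\frac1A-\frac1B=\frac1{A'}-\frac1{B'}\ge b,\qquad \frac BA=q\frac{B'}{A'}+p\le\frac1a.\tag{4}$$

Hence $\Gamma_p$ maps $\mathcal C$ into itself. Given a continuous nondecreasing function $f$ on $[0,1]$, define the potential

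$$\phi(A,B)=\frac{(A-2)^2}{2a}+\psi(s),\qquad \psi(s)=\frac1{a(1-a)}\int_0^sf(t)\,dt .$$

**Lemma 2.** *Suppose that $c(p)\ge0$ and*

$$\phi(\Gamma_pw')\le\phi(w')+c(p)\quad\text{for all }w'\in\mathcal C\text{ and all available }p.\tag{5}$$

*Then there is a constant $c_0$ such that every policy satisfies*

$$R(T)\ge2T-\mathbb E\sum_{n:\,l_n\le T}c(p_n)-c_0 .$$

**Proof:** For $y,v\ge0$, let

$$V(y,v)=\min_{(A,B)\in\mathcal C}\,[Ay+Bv+\phi(A,B)].$$

This function is bounded, since $\min_{\mathcal C}\phi\le V\le\phi(0)$.

*At an update.* Let the state move from $(e,v)$ to $(e',v')$, and let $(A,B)=\Gamma_p(A',B')$. By (3) and a minimization over $e'$,

$$A'|e'|^2+B'v'\ge A'|e'|^2+\frac{qB'}p|e-e'|^2+qB'v\ge A|e|^2+Bv .$$

Combining this with (5) and minimizing over $(A',B')$ gives

$$V(|e'|^2,v')\ge V(|e|^2,v)-c(p).\tag{6}$$

*Between updates.* Substituting $B=(A-s)/a$ and completing the square gives $V=-\frac a2y^2+(2-v)y+g(y,v)$, where

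$$g(y,v)=\frac{4v-v^2}{2a}+\min_{\mathcal C}\left[\frac{(A-2+ay+v)^2}{2a}+\psi(s)-\frac{sv}a\right].$$

The bracket is jointly convex in $(y,A,s)$, so $g$ is convex in $y$. For fixed $s$, the admissible values of $A$ form an interval that contains $2$. If $A_-(s)$ is its left endpoint, the minimum of the square over this interval is $\big((A_-(s)-2+ay+v)^+\big)^2$. Thus $g$ is also nondecreasing in $y$. It follows that $g(|e|^2,v)$ is convex in $e$, and it has polynomial growth.

Between updates, $v$ is constant and $e_t$ is a translate of $W_t$. Hence $g(|e_t|^2,v)$ is a submartingale. By Itô's formula,

$$|e_t|^2-t\qquad\text{and}\qquad\frac a2|e_t|^4-\int^t|e_\tau|^2d\tau\tag{7}$$

are martingales. Therefore

$$V(|e_t|^2,v)+\int^t\big(|e_\tau|^2+v-2\big)\,d\tau$$

is a submartingale between updates, conditionally on the state after the last update.

Apply optional stopping on each interval $[l_n\wedge T,l_{n+1}\wedge T]$, add (6), and sum over $n$. The increments are bounded below, so their expectations are well defined. Energy causality allows only finitely many updates by time $T$. Monotone convergence and Lemma 1 now give the claim, with $c_0=\sup V-\inf V$. ∎

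Our goal is to establish (5) with $c(p)=1/D(p)$. The cases $w'=0$ and $p=1$ are immediate whenever $f\ge0$, because then $\phi\ge0$ and $\phi(0)=2/a=1/D(1)$. For the other cases we change coordinates.

**Lemma 3.** *Let $p<1$, $w'\in\mathcal C\setminus\{0\}$ and $w=(A,B)=\Gamma_pw'$. Put*

$$u=\frac{A+A'}2,\qquad z=\frac{A'-A}{2\rho u},\qquad s_0=u\left(1-\frac\theta z\right).$$

*Let $s,s'$ be the values of $A-aB$ at $w,w'$. Let $\bar s$ be their midpoint, and let $\bar f$ be the average of $f$ between them. Then*

$$s'-s=\frac{2\rho u(z^2-1)}{(1-\rho^2)z},\qquad \bar s=s_0+\frac{\theta\rho}2(s'-s),\tag{8}$$

$$\theta z\le1-bu(1-\rho^2z^2)<1,\tag{9}$$

$$D(p)\,[\phi(w)-\phi(w')]=G:=zu(2-u)-\frac{u(z^2-1)}{(1-\theta^2)z}\,\bar f.\tag{10}$$

**Proof:** Let $\xi=A'-A=2\rho uz$ and $x=B'-B=pB'$. Then

$$AA'=u^2(1-\rho^2z^2),\qquad BB'=\frac{x^2q}{p^2},\qquad B+B'=\frac{x\theta}\rho .$$

By (4), $\xi/(AA')=x/(BB')$. Together with (2), this gives

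$$ax=\frac{2\rho u(1-\rho^2z^2)}{(1-\rho^2)z}.$$

Now (8) follows from $s'-s=\xi-ax$ and $\bar s=u-ax\theta/(2\rho)$. Next, by (4),

$$\theta z=\frac{\xi(B+B')}{x(A+A')}=\frac{1/B+1/B'}{1/A+1/A'}\le1-\frac{bAA'}u,$$

which is (9). Finally, $a[\phi(w)-\phi(w')]=\xi(2-u)-(s'-s)\bar f/(1-a)$. Dividing by $2\rho$ and using (2) gives (10). ∎

At $u=z=1$ we have $G=1$ and $s=s'=1-\theta$. For this point to be a maximum of $G$, we need $f(1-\theta)=(1-\theta^2)/2$. We first examine the straight lines with this value,

$$\ell_\kappa(t)=(1-\theta^2)\left[\tfrac12+\kappa(t-1+\theta)\right],\qquad\kappa\ge0 .$$

Set $\chi=1/(1+z)$, $\ \omega=\theta\rho^2/(1-\rho^2)$, $\ J=3+2\kappa(1-\theta)$, and

$$H(\kappa,\chi,\theta)=(1+\kappa)\chi-\frac{\chi^2}2-\frac{J^2}{16}.$$

The function $H$ is nondecreasing in $\chi\in[0,1]$ and in $\theta\le1$. By (9), $\chi>\theta/(1+\theta)$.

**Lemma 4.** *If $H\ge0$, then (10) with $\bar f$ replaced by $\ell_\kappa(s_0)$ is at most $1$. If $H+\kappa\omega\ge0$, the same holds with $\bar f$ replaced by $\ell_\kappa(\bar s)$.*

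**Proof:** Let $\tau=u/z$ and $S=z^2-1$. With $\ell_\kappa(s_0)$, expression (10) equals $2\tau L-\tau^2Q$, where

$$L=1+\frac J4S,\qquad Q=z^3+\kappa S(z-\theta).$$

Since $z^3-1-\frac32S=(z-1)^2(z+\frac12)$, we obtain

$$Q-L^2=(z-1)^2\left[z+\tfrac12+\kappa(z+1)-\tfrac{J^2}{16}(z+1)^2\right]=S^2H .$$

So $H\ge0$ implies $2\tau L-\tau^2Q\le2\tau L-\tau^2L^2\le1$. By (8), $\bar s=s_0+\tau\omega S$. Using $\bar s$ in place of $s_0$ therefore adds $\kappa\omega S^2$ to $Q$. ∎

To handle different channels together, one function must satisfy $f(1-\theta)=(1-\theta^2)/2$ for all of them. This suggests $f(t)=t-t^2/2$. The next lemma is the main step of the converse.

**Lemma 5.** *Let $f(t)=t-t^2/2$. Then (5) holds with $c(p)=1/D(p)$ for every $p$ if $d\ge2$, and for every $p\ge0.85$ if $d=1$.*

**Proof:** If $d\ge2$, then $\theta^2\ge a\ge\frac12$. If $d=1$, then

$$\rho^2=\frac{p^2}{p^2+12q},\qquad\theta^2=\frac{1+2\rho^2}3,\tag{11}$$

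so $p\ge0.85$ gives $\theta>0.72$. We must show that $G\le1$.

*Case 1: $z\le1$.* The coefficient of $\bar f$ in (10) is nonnegative, and $\bar s\le s_0$ by (8). The tangent to the concave function $f$ at $1-\theta$ is $\ell_\kappa$ with $\kappa=\theta/(1-\theta^2)\ge\sqrt2$. Hence $\bar f\le\ell_\kappa(\bar s)\le\ell_\kappa(s_0)$. Here $J\le4$ and $\chi\ge\frac12$, so

$$H\ge\frac{1+\sqrt2}2-\frac18-1>0 .$$

Lemma 4 gives $G\le1$.

*Case 2: $z>1$.* The coefficient of $\bar f$ is now negative. We may assume that $u\le1$. Indeed, if $u>1$, divide $w'$ and $w$ by $u$. They remain in $\mathcal C$, the value of $z$ is unchanged, $u(2-u)$ increases, and $u\bar f$ decreases.

We claim that $\bar f\ge f(s_0)$. Let $\Lambda=s'-s>0$, so that $\bar f=f(\bar s)-\Lambda^2/24$. From (2), (8) and $z<1/\theta$ we get $\Lambda\le2\rho(1-a)/\theta$. Since $A\le B$ on $\mathcal C$, we also have $\bar s\le(1-a)u\le1-a$, and so $f'(\bar s)\ge a$. Therefore

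$$\bar f-f(s_0)\ge\frac{a\theta\rho}2\Lambda-\frac{\rho(1-a)}{12\theta}\Lambda\ge0,$$

because $6a\theta^2\ge1$. This proves the claim.

Since $f$ is quadratic, $f(s_0)=\ell_\kappa(s_0)$ with

$$\kappa=\frac{1+\theta-s_0}{2(1-\theta^2)}.\tag{12}$$

As $0<s_0\le1-\theta^2$, we have $J\le4$ and $\kappa\ge\frac\theta{2(1-\theta)}$. For this and all smaller values of $\kappa$,

$$\partial_\kappa H=\chi-\frac{J(1-\theta)}4\ge\frac\theta{1+\theta}-(1-\theta)>0 .$$

To prove $H\ge0$, we may therefore lower $\kappa$ first, and then lower $\chi$ and $\theta$.

If $\theta\ge0.72$, then $H\ge H(\frac97,\frac{18}{43},0.72)>0.004$, and Lemma 4 applies.

If $\theta<0.72$, then $d=2$ and $\rho^2=2\theta^2-1$. Thus $\rho^2z^2<2-\theta^{-2}<0.071$, and (9) gives

$$\theta z\le1-0.135u.\tag{13}$$

If $u\le0.45$, then $G\le zu(2-u)\le0.6975\sqrt2<1$. If $u>0.45$, then (13) gives $z<1.33$, so $\chi>0.429$. It also gives $\theta/z=\theta^2/(\theta z)\ge\frac12(1+0.135u)$, so

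$$s_0\le\tfrac12u(1-0.135u)\le0.4325 .$$

By (12), $\kappa\ge1+\theta-s_0>1.27$. Hence $H\ge H(1.27,0.429,0.707)>0.005$, and Lemma 4 applies again. ∎

For a scalar source with only one success probability, we can tailor $f$ to that probability and cover a wider range.

**Lemma 6.** *Let $d=1$ and fix $p$. There is a nondecreasing affine $f$ for which (5) holds with $c(p)=1/D(p)$ if $p\ge0.7$, and with $c(p)=1.05/D(p)$ if $p<0.7$.*

**Proof:** For $p=1$, take $f=0$. Otherwise we use (10), where $\bar f=f(\bar s)$ because $f$ is affine.

For $0.7\le p<1$, take $f=\ell_3$. By (11), $\theta>0.642$, $\omega>0.087$ and $\chi>0.39$. Hence $H+3\omega>-0.173+0.261>0$, and Lemma 4 applies.

For $p<0.7$, (11) gives $\delta:=\theta-0.577\in(0,0.07)$, and (9) gives $z<\sqrt3$. Take $f(t)=(1-\theta^2)(2t-0.2+2\delta)$. As in Lemma 4, $G=2\tau L-\tau^2Q$, now with

$$L=1+(1.1-\delta)S,\qquad Q\ge z^3+2S(z-\theta).$$

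Expanding gives

$$1.05Q-L^2\ge P(z)+\delta S\big((2.2-\delta)S-0.1\big)\ge P(z)-10^{-4},$$

where $P(z)=-1.21z^4+3.15z^3-0.9917z^2-2.1z+1.2017$. Division by $(z-0.83)^2$ shows that

$$P(z)\ge(z-0.83)^2(1.736593+1.1414z-1.21z^2)+0.00536-0.00357z .$$

The second quadratic factor exceeds $0.08$ on $[0,\sqrt3]$. For $z\le1.4$, the linear remainder exceeds $3\cdot10^{-4}$. For $1.4<z\le\sqrt3$, the product exceeds $0.025$ and the remainder exceeds $-0.001$. Thus $1.05Q\ge L^2$, and $G\le2\tau L-\tau^2L^2/1.05\le1.05$. ∎

**Theorem 1.** *Every policy satisfies $R(T)\ge D^*T-O(1)$ in each of the following cases:*

1. *$d\ge2$;*
2. *$d=1$, and all modes have $p\ge0.85$;*
3. *$d=1$, and all modes have the same $p\ge0.7$.*

*If $d=1$ and all modes have the same $p<0.7$, then $R(T)\ge D^*T/1.05-O(1)$.*

**Proof:** By Lemmas 5 and 6, (5) holds with $c(p)=\zeta/D(p)$. Here $\zeta=1$ in cases 1–3, and $\zeta=1.05$ in the last case.

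Replacing $W_t$ by $W_{\mu t}/\sqrt\mu$ multiplies every $\lambda_k$ by $\mu$, and divides both the MSE and $D^*$ by $\mu$. We may therefore assume that $D^*=\zeta$. By time $T$, sensor $k$ spends at most $\lambda_kT+O(1)$ energy in expectation. Hence, by (1),

$$\mathbb E\sum_{l_n\le T}c(p_n)\le\frac{\zeta T}{D^*}+O(1)=T+O(1).$$

Lemma 2 gives $R(T)\ge T-O(1)=D^*T/\zeta-O(1)$. ∎

## IV. Optimal Online Status Updating

We now construct a policy that attains $D^*$. The sensors take turns, and their thresholds are scaled so that each produces the same MSE during its turn. A vanishing margin in the thresholds protects the batteries.

For each sensor $k$, fix a mode $(\varepsilon^{(k)},p^{(k)})$ that attains the maximum in (1). Arrange the scheduled updates in blocks $i=1,2,\dots$. Block $i$ consists of $K$ consecutive runs, and run $k$ contains $\lceil i\lambda_k/\varepsilon^{(k)}\rceil$ updates of sensor $k$. If scheduled update $n$ belongs to run $k$ of block $i$, set

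$$p_n=p^{(k)},\qquad \rho_n=\frac a{2D(p_n)},\qquad h_n=\frac{(1+i^{-1/2})D^*}{D(p_n)},\qquad r_n^\pm=\frac{1\pm\rho_n}2\sqrt{\frac{h_n}{\rho_n}}.$$

**Definition 1 (Best-effort Threshold (BT) Updating).** Start from $l_0=0$ and $m_0=0$. Let $l_n$ be the first time after $l_{n-1}$ at which $|W_t-m_{n-1}|=r_n^+$, and put

$$m_n=W_{l_n}-\frac{r_{n+1}^-}{r_n^+}\,(W_{l_n}-m_{n-1}),\qquad U_n=m_{n-1}+\frac{m_n-m_{n-1}}{p_n}.$$

The scheduled sensor transmits $U_n$ at time $l_n$ if it has enough energy, and skips the update otherwise. In both cases the reference point becomes $m_n$. The destination holds the last value it received.

The schedule depends only on $W$, so the sensors need not communicate with each other. Within a run,

$$U_n=m_{n-1}+\frac{2\rho_n}{(1+\rho_n)p_n}\,(W_{l_n}-m_{n-1}).\tag{14}$$

For $p_n<1$, the coefficient is less than one because $\theta<1$. The packet thus carries a point strictly between the reference point and the signal.

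We first analyze the *virtual* policy that never skips an update. Below, $C$ and $c$ denote positive constants that depend only on the model.

**Lemma 7.** *Under the virtual policy, $R(T)\le D^*T+O(T^{3/4})$. The time $t_i$ at which block $i$ ends satisfies*

$$\mathbb P\left(t_{i-1}<\tfrac12i^2+\tfrac12i^{3/2}\right)\le Ce^{-ci}.\tag{15}$$

**Proof:** Under the virtual policy, $m_n$ is the conditional mean in Lemma 1, and (3) holds with equality. For $n\ge2$, the bias starts at radius $r_n^-$ at time $l_{n-1}$ and reaches radius $r_n^+$ at time $l_n$.

By the strong Markov property and rotational invariance, the durations $l_n-l_{n-1}$ are independent. They are exit times from balls of bounded radius, so they have a uniformly bounded exponential moment. For $n\ge2$, the martingales (7) give

$$\mathbb E[l_n-l_{n-1}]=h_n,\qquad \mathbb E\int_{l_{n-1}}^{l_n}|e_t|^2dt=h_n^2D(p_n)\frac{1+\rho_n^2}2 .$$

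The step $|m_n-m_{n-1}|=|r_n^+-r_{n+1}^-|$ is deterministic and bounded, and hence so is $v_n$. Within a run, the squared step is $h_n\rho_n$. By (2) and (3), $v_n$ then converges geometrically to

$$\frac{q_n}{p_n^2}h_n\rho_n=h_nD(p_n)\frac{1-\rho_n^2}2 .$$

Each interval therefore costs $h_n^2D(p_n)=(1+i^{-1/2})D^*h_n$ in expectation, apart from a transient whose total is $O(1)$ per run.

By (1), block $i$ has mean duration $i+\sqrt i+O(1)$. Its mean cost is therefore $D^*i+O(\sqrt i)$. The time $t_{i-1}$ is a sum of $O(i^2)$ independent durations, with mean $\frac12i^2+\frac23i^{3/2}+O(i)$. Bernstein's inequality gives (15).

Finally, take $i=\lceil\sqrt{2T}\rceil$. The conditional MSE is uniformly bounded, so

$$R(T)\le\sum_{j<i}\big(D^*j+O(\sqrt j)\big)+CT\,\mathbb P(t_{i-1}<T)=D^*T+O(T^{3/4}).\qquad∎$$

**Lemma 8.** *The expected accumulated error of BT updating exceeds that of the virtual policy by at most a constant, uniformly in $T$.*

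**Proof:** Through the end of block $i$, sensor $k$ needs at most $\lambda_ki^2/2+O(i)$ energy. By time $\frac12i^2+\frac12i^{3/2}$ it has harvested this much, except with probability $Ce^{-ci}$, by the Chernoff bound for a Poisson variable. Together with (15), this shows that block $i$ contains a skipped update with probability at most $Ce^{-ci}$.

Couple the two policies by assigning the same delivery indicator to each scheduled update. Let $\nu$ be the first index with indicator one that comes after all skipped updates. The indicators are independent of the skips, and block $i$ ends at an index of order $i^2$. Hence $\mathbb P(\nu\ge n)\le Ce^{-c\sqrt n}$.

The two estimates agree from time $l_\nu$ onward. Before that time, $|W_t-\hat W_t|\le C\nu$, since $W$ and the packet values move by bounded amounts from one scheduled update to the next. The excess is therefore at most

$$C^2\,\mathbb E[\nu^2l_\nu]\le C^2\sum_nn^2\,(\mathbb El_n^2)^{1/2}\,\mathbb P(\nu=n)^{1/2}<\infty,$$

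because $\mathbb El_n^2=O(n^2)$. ∎

Combining Theorem 1 with Lemmas 7 and 8 gives our main result.

**Theorem 2.** *In the model of Section II with $d\ge2$, BT updating is optimal among all causal sampling, coding, scheduling and mode selection policies, and*

$$\frac1{\mathrm{MSE}^*}=\sum_{k=1}^K\lambda_k\max_{(\varepsilon,p)\in\mathcal M_k}\frac1{\varepsilon\sqrt{a^2/4+a(1-p)/p^2}}.$$

*The same holds for $d=1$ if all modes have $p\ge0.85$, or if all modes have the same $p\ge0.7$. If $d=1$ and all modes have the same $p<0.7$, then $D^*/1.05\le\mathrm{MSE}^*\le D^*$.*

Under the conditions for exactness, each sensor needs only one power level. It can choose that level without regard to its harvesting rate or to the other sensors. Theorem 2 also determines the optimal AoI.

**Corollary 1.** *Among policies that do not observe $W$, the minimum long-term average AoI is*

$$\Delta^*=\left(\sum_{k=1}^K\lambda_k\max_{(\varepsilon,p)\in\mathcal M_k}\frac{2p}{\varepsilon(2-p)}\right)^{-1}.$$

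**Proof:** If such a policy sends the samples $W_{l_n}$, its MSE equals its AoI in every dimension. Since $D(p)\to\frac{2-p}{2p}$ as $d\to\infty$, Theorem 1 gives the lower bound.

For the upper bound, use the blocks above with $D(p)$ replaced by $\frac{2-p}{2p}$, and with deterministic gaps $l_n-l_{n-1}=h_n$. Within a run, the expected age just after an update converges geometrically to $h_nq_n/p_n$. Its average over a gap therefore converges to $h_n\frac{2-p_n}{2p_n}=(1+i^{-1/2})\Delta^*$. As in Lemma 8, skipped updates add at most $\mathbb El_\nu^2/2<\infty$ to the accumulated age. ∎

For one sensor with $\lambda=\varepsilon=1$, this is the value in [3], without the restriction to bounded updating policies made there.

## V. Numerical Results

We evaluate the formulas for one sensor with $\lambda=\varepsilon=1$ and $d=2$, and compare them with two baselines. The first is BU updating. The second is the level-crossing rule that sends the true sample whenever the signal has moved a unit distance from the last transmitted sample; compare [15] for the scalar case.

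Under the second rule, the displacement $Z$ between deliveries is a geometric sum of independent uniform unit vectors. Hence $\mathbb E|Z|^2=1/p$ and $\mathbb E|Z|^4=1/p+2q/(ap^2)$. By (7), its MSE is $a/2+q/p$ when battery outages are ignored.

| $p$ | BU updating | Level crossing | BT updating | Coefficient in (14) |
|---|---|---|---|---|
| 1.0 | 0.500 | 0.250 | 0.250 | 1.00 |
| 0.6 | 1.167 | 0.917 | 0.786 | 0.80 |
| 0.2 | 4.500 | 4.250 | 3.172 | 0.73 |

As $p\to0$, both baselines behave like $1/p$, so level crossing loses its relative advantage over BU updating. The optimum behaves like $\sqrt a/p$. Watching the signal thus retains a constant-factor benefit on arbitrarily poor channels, even without feedback. Two sensors with $p=0.6$ and $p=0.2$ together attain an MSE of $0.630$.

## VI. Conclusions

We studied the tracking of an isotropic Wiener process by EH sensors with infinite batteries, over erasure channels without feedback, for a destination that holds its estimate between deliveries. For $d\ge2$, we found the jointly optimal sampling, coding, scheduling and mode selection policy, and showed that the reciprocal errors of heterogeneous sensors add.

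Three cases remain open. The first is the scalar source outside the ranges of Theorem 2, where we have a 5% guarantee only for a common success probability. The second is a source with unequal variances in different directions. The third is a destination that moves its estimate during silence, to which our lower bound does not apply.
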